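# QUANTUM SLICED WASSERSTEIN METRIC: A PROOF BY PARITY AND INTEGRATION BY PARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two states of an optical mode can be compared by averaging the transport cost between their homodyne distributions over the detector phase. Anonymous (2027) shows that this defines a metric, and that quantile functions embed it isometrically in a Hilbert space. The substantial step is that distinct states lie at positive distance, which is usually deduced from injectivity of the Weyl transform. We replace that step with a short calculus identity. Reverse the sign of the density matrix on one side of its diagonal, in the position representation. Parity and integration by parts then express each Hermite coefficient of the result as a homodyne average of a bounded function. Since the sign change can be undone, the embedding has an explicit left inverse. The proof covers all states in the original theorem, pure or mixed. It uses no Wigner function, Weyl operator, characteristic function, or Fourier or Radon inversion.

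## 1 INTRODUCTION

In the position representation, a state of light is a function of two variables, its density matrix. A homodyne detector sees only the diagonal of this function, after a phase rotation chosen by the experimenter. Any distance built from homodyne distributions therefore raises a question: why do these diagonals determine everything off the diagonal?

The question is the core of Theorem 1 of Anonymous (2027), which states that the quantum sliced Wasserstein distance is a metric with an isometric quantile embedding. The proof given there converts each quadrature distribution into a ray of the quantum characteristic function, passes from almost every ray to the plane by continuity, and cites injectivity of the Weyl transform. That citation carries the difficulty.

We give a complete proof that stays in the position representation. The diagonal is the boundary between the half-planes $x>y$ and $x<y$, and a phase rotation by $\pi$ exchanges them. Integration by parts shows that the measured diagonals determine the difference between the two halves of the density matrix. The halves occupy disjoint regions, so their difference determines both. We prove the isometry first, after which the remaining metric axioms are those of a norm.

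**Position relative to prior work.** That quadratures determine the state goes back to Vogel & Risken (1989). The shortest rigorous route we know is the Weyl-transform argument (Albini et al., 2009, Corollary 2), completed by Plancherel's theorem (Folland, 1989) or by Fourier uniqueness, as Fang & Hou (2026) do for pure states. Kiukas et al. (2008) give a number-basis proof using Dawson's integral and several inductions. Section 5 compares these arguments with ours.

Three earlier ideas are close to our identity. Richter (1996) and Leonhardt & Raymer (1996) recover matrix elements by averaging derivatives of products of a regular and an irregular wave function. Our averages have the same form, but the sign change allows both factors to be regular. Pineau et al. (2026) prove phase retrieval for pure Schrödinger evolutions by cutting a two-variable function along the diagonal and applying a Carleman estimate. We cut along the same line, and for the oscillator parity finishes the argument. In classical tomography, backprojecting differentiated data over a half turn gives a Hilbert transform of the image (Gel'fand & Graev, 1991; Noo et al., 2004). Our identity is formally the density-matrix counterpart of that relation. None of these results is assumed below. The contribution is the elementary derivation of the identity for all trace-class operators and its use to invert the embedding. The transport part of the proof is classical (Dall'Aglio, 1956; Bobkov & Ledoux, 2019) and is included for completeness.

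## 2 STATES, KERNELS AND QUADRATURES

We use the standard description of one mode (Kiukas et al., 2008, Section 2; Albini et al., 2009, Section 2.2). The number states $|n\rangle$ are the Hermite functions $h_n$, $n\ge0$. They are real Schwartz functions, form an orthonormal basis of $L^2(\mathbb R)$, and satisfy

$$h_n''(x)=(x^2-2n-1)\,h_n(x),\qquad h_n(-x)=(-1)^n h_n(x). \tag{1}$$

A state $\rho$ is a positive operator of trace one. Any trace-class operator $T$ is determined by its kernel

$$K_T(x,y)=\sum_{j,k}\langle j|T|k\rangle\,h_j(x)h_k(y)\ \in L^2(\mathbb R^2).$$

Let $\hat q$ be multiplication by $x$, let $\hat p=-i\partial_x$, and let $\hat N|n\rangle=n|n\rangle$. The quadrature at phase $\theta$ is $\hat X_\theta=\hat q\cos\theta+\hat p\sin\theta=e^{i\theta\hat N}\hat q\,e^{-i\theta\hat N}$. Its distribution $P_\rho^\theta$ is given by the Born rule: for bounded Borel $f$,

$$\int f\,\mathrm dP_\rho^\theta=\operatorname{tr}[\rho f(\hat X_\theta)],\qquad \langle k|f(\hat X_\theta)|j\rangle=e^{i(k-j)\theta}\int_{\mathbb R} f\,h_jh_k\,\mathrm dx. \tag{2}$$

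## 3 THE METRIC AND ITS EMBEDDING

For probability measures $\mu,\nu$ on $\mathbb R$, the cost $\mathcal W_2^2(\mu,\nu)$ is the infimum of $\mathbb E(X-Y)^2$ over pairs with $X\sim\mu$ and $Y\sim\nu$. The quantum sliced Wasserstein distance is

$$\mathrm{QSW}_2(\rho,\sigma)=\left[\frac1\pi\int_0^\pi\mathcal W_2^2(P_\rho^\theta,P_\sigma^\theta)\,\mathrm d\theta\right]^{1/2}. \tag{3}$$

Following Anonymous (2027, Appendix A), we take finite second quadrature moments to mean

$$M(\rho):=\frac1\pi\int_0^\pi\!\!\int x^2\,P_\rho^\theta(\mathrm dx)\,\mathrm d\theta<\infty. \tag{4}$$

This holds whenever $\hat q$ and $\hat p$ have finite second moments, since their sum bounds the second moment of every $\hat X_\theta$. Write $F_{\rho,\theta}$ for the distribution function of $P_\rho^\theta$, and $F^{-1}(t)=\inf\{x:F(x)\ge t\}$ for the quantile function of a distribution function $F$.

**Theorem 1** (Metric and isometric embedding; Anonymous, 2027)**.** *For states $\rho,\sigma$ satisfying Eq. (4), the function $\Phi(\rho)(\theta,t)=F_{\rho,\theta}^{-1}(t)$ belongs to $L^2([0,\pi)\times(0,1),\pi^{-1}\mathrm d\theta\,\mathrm dt)$, and*

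$$\mathrm{QSW}_2(\rho,\sigma)=\|\Phi(\rho)-\Phi(\sigma)\|_{L^2}. \tag{5}$$

*On this class of states, $\Phi$ is injective and $\mathrm{QSW}_2$ is a metric.*

Eq. (5) is a fact about measures on the line, applied at each phase. Injectivity comes from the identity of the next section. Appendix A proves both.

## 4 INVERTING THE EMBEDDING: A HALF TURN

**Proposition 1** (Half-turn identity)**.** *For every trace-class operator $T$ and all $m,n\ge0$,*

$$\iint\operatorname{sgn}(x-y)\,K_T(x,y)\,h_m(x)h_n(y)\,\mathrm dx\,\mathrm dy=-i\int_0^\pi e^{i(m-n)\theta}\operatorname{tr}\!\big[T\,(h_mh_n)'(\hat X_\theta)\big]\,\mathrm d\theta. \tag{6}$$

The left side lists the coefficients of $\operatorname{sgn}(x-y)K_T$ in an orthonormal basis. When $T$ is a state, the right side is an average of homodyne outcomes. In quantile coordinates the identity becomes

$$\begin{aligned}K_\rho(x,y)&=\operatorname{sgn}(x-y)\sum_{m,n}c_{mn}\,h_m(x)h_n(y),\\ c_{mn}&=-i\int_0^\pi\!\!\int_0^1e^{i(m-n)\theta}\,(h_mh_n)'\big(\Phi(\rho)(\theta,t)\big)\,\mathrm dt\,\mathrm d\theta,\end{aligned} \tag{7}$$

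with convergence in $L^2(\mathbb R^2)$. Thus the state can be read from its embedding. No smoothness of the state is needed, because the proof differentiates only Hermite functions.

## 5 DISCUSSION AND LIMITATIONS

Written out in full, the Weyl-transform proof of separation has four steps. It computes the action of $e^{it\hat X_\theta}$ on wave functions, identifies $\operatorname{tr}[\rho e^{it\hat X_\theta}]$ with a partial Fourier transform of the sheared kernel, passes from rays to the plane, and applies Plancherel's theorem or Fourier uniqueness. All four are absent here. The transform to be inverted is replaced by multiplication by $\pm1$, and the only computation is an integration by parts for two basis elements. The Weyl route is also brief once its ingredients are granted, so the saving over it lies chiefly in the machinery required.

The description of the mode in Section 2, including the Hermite basis, is taken as given. It does not contain the separation property. Kiukas et al. (2008) start from the same description and reach separation through five lemmas and an appendix on Dawson's integral. Proposition 1 replaces that whole chain.

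The argument concerns one mode and exact distributions, as Theorem 1 does. It uses the whole half turn and gives no separation from finitely many phases. We make no claim about the statistical efficiency of Eq. (7) on finite records.

## REPRODUCIBILITY STATEMENT

No step relies on numerical computation. As a hand check of the sign and constant in Eq. (6), take $T=|0\rangle\langle0|$ and $(m,n)=(1,0)$. Both sides equal $1/\sqrt\pi$.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

## REFERENCES

P. Albini, E. De Vito, and A. Toigo. Quantum homodyne tomography as an informationally complete positive operator valued measure. *Journal of Physics A*, 42:295302, 2009. arXiv:0807.3437.

Anonymous. Quantum sliced Wasserstein embedding: Geometry and learning from homodyne data. Under review at ICLR, 2027.

S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, 261(1259), 2019.

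G. Dall'Aglio. Sugli estremi dei momenti delle funzioni di ripartizione doppia. *Annali della Scuola Normale Superiore di Pisa*, 10:35–74, 1956.

X. Fang and S. Hou. The Pauli problem for finitely many quadratures. arXiv:2612.01046, 2026.

G. B. Folland. *Harmonic Analysis in Phase Space*. Princeton University Press, 1989.

I. M. Gel'fand and M. I. Graev. Crofton's function and inversion formulas in real integral geometry. *Functional Analysis and Its Applications*, 25:1–5, 1991.

J. Kiukas, P. Lahti, and J.-P. Pellonpää. A proof for the informational completeness of the rotated quadrature observables. *Journal of Physics A*, 41:175206, 2008. arXiv:0712.0291.

U. Leonhardt and M. G. Raymer. Observation of moving wave packets reveals their quantum state. *Physical Review Letters*, 76:1985–1989, 1996.

F. Noo, R. Clackdoyle, and J. D. Pack. A two-step Hilbert transform method for 2D image reconstruction. *Physics in Medicine and Biology*, 49:3903–3923, 2004.

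B. Pineau, J. P. G. Ramos, and M. A. Taylor. Phase retrieval for Schrödinger evolutions. arXiv:2609.30511, 2026.

Th. Richter. Pattern functions used in tomographic reconstruction of photon statistics revisited. *Physics Letters A*, 211:327–330, 1996.

K. Vogel and H. Risken. Determination of quasiprobability distributions in terms of probability distributions for the rotated quadrature phase. *Physical Review A*, 40:2847–2849, 1989.

## A PROOFS OF THE EMBEDDING AND INVERSION STATEMENTS

**Conventions.** We use three basic properties of the trace norm, all consequences of the singular value expansion: $\|K_T\|_{L^2}\le\|T\|_1$; $|\operatorname{tr}[TS]|\le\|T\|_1\|S\|$ for bounded $S$; and the operators $|j\rangle\langle k|$ span a dense subspace of the trace class. In particular, by Eq. (2), the function $\theta\mapsto\operatorname{tr}[Tf(\hat X_\theta)]$ is a uniform limit of trigonometric polynomials for bounded Borel $f$, so it is continuous.

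Right continuity of a distribution function gives

$$F^{-1}(t)\le x\iff t\le F(x). \tag{8}$$

Hence $F^{-1}(U)$ has distribution function $F$ when $U$ is uniform on $(0,1)$.

**The quantile coupling.** This is Dall'Aglio's argument. The area formula for a triangle gives, for real $x,y$,

$$(x-y)^2=2\iint_{r<s}\big(\mathbf 1_{\{x\le r,\ y>s\}}+\mathbf 1_{\{y\le r,\ x>s\}}\big)\,\mathrm dr\,\mathrm ds. \tag{9}$$

Let $X\sim\mu$ and $Y\sim\nu$ have distribution functions $F$ and $G$. Whatever their joint law, $\Pr(X\le r,\,Y>s)\ge\max\{F(r)-G(s),0\}$. Equality holds for $(X,Y)=(F^{-1}(U),G^{-1}(U))$, since by Eq. (8) the event is then $\{G(s)<U\le F(r)\}$. The same holds with $X$ and $Y$ exchanged. Taking expectations in Eq. (9) by Tonelli's theorem shows that this pair is optimal:

$$\mathcal W_2^2(\mu,\nu)=\int_0^1|F^{-1}(t)-G^{-1}(t)|^2\,\mathrm dt. \tag{10}$$

**Proof of Theorem 1.** By Eq. (8), $\{\Phi(\rho)\le x\}=\{(\theta,t):t\le F_{\rho,\theta}(x)\}$. Since $F_{\rho,\theta}(x)$ is continuous in $\theta$, the function $\Phi(\rho)$ is measurable. Its squared norm is $M(\rho)<\infty$. Averaging Eq. (10) over $\theta$ gives Eq. (5), and with it finiteness, symmetry, the triangle inequality and $\mathrm{QSW}_2(\rho,\rho)=0$.

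Now apply Proposition 1, proved below, to $T=\rho$. Because $\Phi(\rho)(\theta,U)$ has law $P_\rho^\theta$, the right side of Eq. (6) is the number $c_{mn}$ of Eq. (7). The products $h_m(x)h_n(y)$ form an orthonormal basis of $L^2(\mathbb R^2)$, and $\operatorname{sgn}^2(x-y)=1$ almost everywhere, so Eq. (7) follows. It expresses $K_\rho$ through the $L^2$ class of $\Phi(\rho)$. Hence $\Phi$ is injective, and by Eq. (5) distance zero forces $\rho=\sigma$. □

**Proof of Proposition 1.** Both sides of Eq. (6) are linear in $T$ and continuous in trace norm, the left by Cauchy–Schwarz and the right because $(h_mh_n)'$ is bounded. It therefore suffices to take $T=|j\rangle\langle k|$. Put

$$A(x,y)=h_j(x)h_k(y),\qquad B(x,y)=h_m(x)h_n(y),\qquad \omega=(m-n)-(j-k),$$

and let $a(x)=A(x,x)$ and $b(x)=B(x,x)$. By Eq. (1),

$$2\omega AB=\partial_x(BA_x-AB_x)-\partial_y(BA_y-AB_y).$$

Integrate over $x>y$, taking the first term in $x\in(y,\infty)$ and the second in $y\in(-\infty,x)$. All functions are Schwartz, so only the diagonal contributes. There $A_x+A_y=a'$ and $B_x+B_y=b'$, which gives

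$$\omega\iint_{x>y}AB=\frac12\int(ab'-a'b)=\int ab'. \tag{11}$$

The map $(x,y)\mapsto(-x,-y)$ exchanges the two half-planes and multiplies $AB$ by $(-1)^\omega$. Also $1-(-1)^\omega=-i\omega\int_0^\pi e^{i\omega\theta}\,\mathrm d\theta$ for every integer $\omega$, including zero. With Eq. (11), these give

$$\iint\operatorname{sgn}(x-y)\,AB=\big(1-(-1)^\omega\big)\iint_{x>y}AB=-i\left(\int_0^\pi e^{i\omega\theta}\,\mathrm d\theta\right)\int ab'.$$

By Eq. (2), $\operatorname{tr}[T\,b'(\hat X_\theta)]=e^{i(k-j)\theta}\int ab'$, so the last expression is the right side of Eq. (6). □

**Other orders and phase measures.** The proof also covers the order-$p$ distances in Appendix A of Anonymous (2027), on states with finite phase-averaged $p$th moment. For $p>1$, Eq. (9) holds for $|x-y|^p$ with the factor $2$ replaced by the weight $p(p-1)(s-r)^{p-2}$ inside the integral. For $p=1$, set $s=r$ and integrate the two indicators in $r$ alone. The same coupling is therefore optimal, and $\Phi$ preserves distances as a map into $L^p(\lambda\otimes\mathrm dt)$ for any phase distribution $\lambda$. If $\lambda$ has full support in $[0,\pi)$, distance zero makes the quadrature laws agree on a dense set of phases. For $T=\rho-\sigma$, the continuous integrand on the right of Eq. (6) then vanishes identically, so $\rho=\sigma$.
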